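\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bK}{\mathbf K}
\newcommand{\bq}{\bar q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Variance-Weighted Sampling Is Asymptotically Optimal\\ for Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we analyze the active learning rule that draws new inputs with probability proportional to the current predictive variance of kernel ridge regression. Liu, Honorio and Cheng proposed this rule as a heuristic. We prove that it is asymptotically optimal with constant one: its Bayes risk, divided by the smallest risk of any adaptive design and any estimator, tends to $1$. The result covers periodic splines, and Mat\'ern and Gaussian kernels in every dimension. It remains true when the variance is computed from a random sketch. For Mat\'ern kernels, $O(\log(1/\varepsilon))$ batches come within a factor $1+\varepsilon$ of the optimum. For the same kernels, always querying the point of largest posterior variance is worse than passive sampling unless the inputs are uniformly distributed.
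\end{abstract}

\section{INTRODUCTION}

One of the main uses of the predictive variance of kernel ridge regression (KRR) is to decide which inputs to label. The classical rule queries the point of largest variance \cite{mackay}. It is cheap, but it ignores the distribution of the test points. A second rule queries the point that most reduces the integrated variance \cite{cohn}. It targets the prediction error directly, but it needs an integral over the test distribution for every candidate; see \cite{zhuli} for recent work on this cost.

Liu, Honorio and Cheng \cite{lhc} introduced a sketched variance estimator and used it in a third rule: draw unlabeled points at random, with their variances as weights. Their reason for randomizing was to keep a batch from collapsing onto one cluster. They gave experiments, but no guarantee for the resulting design. Similar randomized rules were later found to be strong baselines in deep active learning \cite{kirsch}.

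Existing guarantees for sequential kernel designs include consistency \cite{bect} and bounds of order $\gamma_n/n$, where $\gamma_n$ is the maximal information gain \cite{srinivas,takeno}. Passive sampling satisfies a bound of the same order \cite{salgia}. Indeed, for the kernels and input distributions studied here, active learning cannot improve the rate. Its whole benefit lies in the leading constant, where the gain can be arbitrarily large.

In this paper, we show that variance-weighted sampling attains the best possible leading constant. The reason can be seen informally. Let $p$ be the density of the test inputs. Under a smooth design density $q$, the variance at $x$ is roughly proportional to $a(x)q(x)^{\beta-1}$, where $a$ and $\beta\in[0,1)$ depend on the kernel. The rule is in equilibrium when $q\propto p\,a\,q^{\beta-1}$. This is also the Lagrange condition for minimizing the risk $\int p\,a\,q^{\beta-1}$. Thus the rule finds the optimal design without estimating $p$, $a$ or $\beta$.

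The difficulty is that the rule produces its own design, which is not known in advance to be smooth. It could leave holes, or oscillate at the resolution of the kernel. Moreover, the variance of KRR is not monotone in the design: it can be small because a region has many data, or because it has none. Most of our work goes into excluding these possibilities, with no exploration beyond an initial sample of fixed size.

\section{Preliminaries}

In this section, we express the variance and the risk of KRR as functions of the design. Let $\cX$ be a compact metric space and $\mu$ a Borel probability measure with full support. Densities are taken with respect to $\mu$, and we identify a density $q$ with the measure $q\mu$. Unlabeled and test inputs have a continuous density $p>0$. We observe $y_i=f^*(X_i)+\epsilon_i$, with independent centered noise of variance $\sigma^2$. Let $K$ be a continuous kernel with $K(x,x)>0$. Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $K_x=K(x,\cdot)$.

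For a finite measure $\nu$ and $\lambda>0$, put
\[
C_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad u_x=(C_\nu+\lambda)^{-1}K_x,\qquad \cE_\nu(f)=\int f^2d\nu+\lambda\|f\|^2 .
\]
Note that $u_x(y)=u_y(x)$. Define
\begin{align}
U_{\nu,\lambda}(x)&=u_x(x)=\sup_{f\in\cH}\{2f(x)-\cE_\nu(f)\}=\sup_{f\ne0}\frac{f(x)^2}{\cE_\nu(f)},\label{eq:U}\\
V_{\nu,\lambda}(x)&=\int u_x^2\,d\nu=U_{\nu,\lambda}(x)-\lambda\|u_x\|^2.\label{eq:V}
\end{align}
We drop subscripts when they are clear, and write $S$ for either $U$ or $V$. The function $U$ decreases as $\nu$ increases, and $S_{b\nu,\lambda}=b^{-1}S_{\nu,\lambda/b}$ for $b>0$.

Let $\nu_n$ be the empirical measure of $X_1,\dots,X_n$. The KRR estimate minimizes $n^{-1}\sum_i(y_i-f(X_i))^2+\lambda\|f\|^2$. It equals $\widehat f_n(x)=n^{-1}\sum_iu_x(X_i)y_i$ with $\nu=\nu_n$. Its conditional variance, called $V_1(x)$ in \cite{lhc}, is $\sigma^2V_{\nu_n,\lambda}(x)/n$.

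The quantity $\sigma^2U_{\nu_n,\lambda}(x)/n$ has two meanings. It is the largest mean squared error of $\widehat f_n(x)$ over the ball $\|f^*\|^2\le\sigma^2/(n\lambda)$. It is also the posterior variance when the noise is Gaussian and $f^*$ is a centered Gaussian process with covariance $\sigma^2K/(n\lambda)$. A fixed prior corresponds to $\lambda\propto1/n$. Define
\[
R_\lambda(\nu)=\int U_{\nu,\lambda}\,p\,d\mu,\qquad R^*_\lambda=\inf\{R_\lambda(\nu):\nu\text{ a probability measure on }\cX\}.
\]
Then $\sigma^2R_\lambda(\nu_n)/n$ is the Bayes risk in $L^2(p)$. The formula for the posterior is unchanged when inputs are chosen using earlier labels. Hence \emph{no adaptive strategy with $n$ labels, combined with any estimator, has Bayes risk below $\sigma^2R_\lambda^*/n$.}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\sim$ means that the ratio tends to $1$.

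\section{Variance-Weighted Sampling}

In this section, we state the algorithm and our assumption on the kernel. Fix $S\in\{U,V\}$, ridge parameters $\lambda_n\to0$, tolerances $\varepsilon_n\to0$, and integers $n_0<n_1<\cdots$.

\medskip
\noindent\textbf{Algorithm 1.} Draw $X_1,\dots,X_{n_0}$ independently from $p$. For $j=0,1,\dots$, with $n=n_j$:
\begin{enumerate}
\item Compute a score $\widehat S_n$ that, with probability at least $1-n^{-3}$ given the past, satisfies
\begin{equation}\label{eq:score}
(1-\varepsilon_n)S_{\nu_n,\lambda_n}\le\widehat S_n\le(1+\varepsilon_n)S_{\nu_n,\lambda_n}\quad\text{on }\cX .
\end{equation}
\item Draw the next $n_{j+1}-n_j$ inputs independently from the density proportional to $p\,\widehat S_n$.
\end{enumerate}
\medskip

With $S=V$ this is the sampling rule of \cite[Algorithm 1]{lhc} for an unlimited pool. Step 2 does not require knowledge of $p$: one accepts each unlabeled point with probability proportional to its score. We write $g_i$ for the density from which $X_i$ is drawn, and $\bq_n=n^{-1}\sum_{i\le n}g_i$.

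\begin{Assumption}\label{as}
There are $\beta\in(0,1)$, an open set $\cX^\circ\subset\cX$ with $\mu(\cX^\circ)=1$, and a continuous $a>0$ on $\cX$ such that:
\begin{enumerate}
\item[(i)] $c\lambda^{-\beta}\le U_{\mu,\lambda}(x)\le C\lambda^{-\beta}$ for all $x\in\cX$ and $0<\lambda\le1$;
\item[(ii)] $\lambda^\beta U_{\mu,\lambda}\to a$ uniformly on compact subsets of $\cX^\circ$ as $\lambda\to0$;
\item[(iii)] there are finitely many continuous real functions $\psi_k$ that separate the points of $\cX$, such that multiplication by $\psi_k$ is a bounded operator $M_k$ on $\cH$ and $M_k-M_k^*$ is compact.
\end{enumerate}
\end{Assumption}

Conditions (i) and (ii) are pointwise versions of the statement that the effective dimension grows like $\lambda^{-\beta}$. They concern only the reference design $\mu$. Condition (iii) says that the norm of $\cH$ is local up to lower order terms. We verify the assumption for splines and Mat\'ern kernels in Examples 1 and 2. The Gaussian kernel corresponds to $\beta=0$ and has its own theorem.

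Our results differ from the closest earlier work in the following ways. The local variance law for a given smooth design goes back to the equivalent kernel of Silverman \cite{silverman}, and power laws for optimal design densities are familiar \cite{muller,ritter}. What is new here is that Algorithm 1 reaches the optimum. Wynn \cite{wynn} proved that the largest variance rule converges to a D-optimal design in finite dimensional models, which is a different criterion. Without noise, sampling in proportion to the posterior variance is randomly pivoted Cholesky \cite{rpc}. The guarantees there compare it with a best approximation of smaller rank. Finally, in a finite dimensional model with $\lambda=0$, the equilibrium equation of Algorithm 1 is that of the $\ell_4$ Lewis weights. We borrow from Cohen and Peng \cite{cohenpeng} the idea of contracting in the supremum norm of logarithms. Their iteration contracts for exponents below $4$, so our equation sits exactly at its limit. We obtain a strict contraction from the ridge when $\beta>0$, and use a different argument for the Gaussian kernel.

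\section{Main Results}

In this section, we show that Algorithm 1 attains $R^*_\lambda$ asymptotically.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{as} hold, and let $n\lambda_n^\beta/\log n\to\infty$. Let $q^*$ be the probability density proportional to $(pa)^{1/(2-\beta)}$, and put $I^*=\big(\int(pa)^{1/(2-\beta)}d\mu\big)^{2-\beta}$.
\begin{enumerate}
\item[(a)] For every sufficiently large $n_0$ and arbitrary batch sizes, with probability at least $1-1/n_0$, we have $\nu_n\to q^*$ weakly and
\[
R_{\lambda_n}(\nu_n)\sim R^*_{\lambda_n}\sim I^*\lambda_n^{-\beta}\qquad(n\to\infty).
\]
\item[(b)] There are $C$ and $\vartheta<1$ such that, for $n_j=2^jn_0$ and every fixed $k$, the bound $R_{\lambda_n}(\nu_n)\le(1+C\vartheta^k)R^*_{\lambda_n}$ holds at $n=n_k$ with probability tending to $1$ as $n_0\to\infty$.
\end{enumerate}
\end{Theorem}

The condition on $\lambda_n$ allows both the Bayesian choice $\lambda_n\propto1/n$ and the minimax choice $\lambda_n\asymp n^{-1/(1+\beta)}$. In (b), the number of rounds does not grow with the label budget.

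\begin{Theorem}\label{thm:gauss}
Let $\cX=[-1,1]^d$, let $\mu$ be uniform, and let $K(x,y)=\exp(-|x-y|^2/(2\tau^2))$. Suppose that $\log(1/\lambda_n)/\log n$ has a finite positive limit and that $n_{j+1}-n_j\le\sqrt{n_j}$. Put
\[
\rho(x)=\prod_{k=1}^d\frac{2}{\pi\sqrt{1-x_k^2}},\quad I^*=\Big(\int\sqrt{p\rho}\,d\mu\Big)^2,\quad q^*=\sqrt{\frac{p\rho}{I^*}},\quad N_\lambda=\frac1{d!}\Big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)^d .
\]
For every sufficiently large $n_0$, with probability at least $1-1/n_0$, we have $\nu_n\to q^*$ weakly and
\[
R_{\lambda_n}(\nu_n)\sim R^*_{\lambda_n}\sim I^*N_{\lambda_n}\qquad(n\to\infty).
\]
\end{Theorem}

Both theorems apply to the sketched variance of \cite{lhc}. Let $\bK=(K(X_i,X_j)/n)_{ij}$ and $k(x)=(K(x,X_i))_i$. For an $r\times n$ standard Gaussian matrix $\Omega$, put $\widetilde\bK=\bK\Omega^\top(\Omega\bK\Omega^\top)^\dagger\Omega\bK$. By the Woodbury identity, their estimator is
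\[
V_2(x)=\sigma^2n^{-2}\,\big|(\widetilde\bK+\lambda I)^{-1}k(x)\big|^2 .
\]
It is the variance of the predictor $\widetilde y(x)=n^{-1}k(x)^\top(\widetilde\bK+\lambda I)^{-1}(y_1,\dots,y_n)^\top$.

\begin{Proposition}\label{prop:sketch}
Let $r/(\lambda_n^{-\beta}+\log n)\to\infty$ in the setting of Theorem \ref{thm:main}, or $r\ge C(N_{\lambda_n}+\log n)$ with $C$ large in that of Theorem \ref{thm:gauss}. Then, for all large $n$ and arbitrary inputs, the following hold with probability at least $1-n^{-3}$. The score $nV_2/\sigma^2$ satisfies \eqref{eq:score} with $S=V$ and some $\varepsilon_n\to0$. The Bayes risk of $\widetilde y$ is $1+o(1)$ times that of $\widehat f_n$.
\end{Proposition}

The classical deterministic rule does not share this optimality.

\begin{Proposition}\label{prop:greedy}
Let Assumption \ref{as} hold, let $\lambda_n\propto1/n$, and let $X_{n+1}$ maximize $U_{\nu_n,\lambda_n}$. Then
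\[
\liminf_n\lambda_n^\beta R_{\lambda_n}(\nu_n)\ge A:=\Big(\int a^{1/(1-\beta)}d\mu\Big)^{1-\beta}.
\]
\end{Proposition}

The two propositions are proved in the Appendix. We compare the constants in the examples at the end of this section.

\subsection{Two lemmas for arbitrary kernels}

Let $\pi_x$ be the spectral measure of $C_\nu$ at the vector $K_x$. Then
\begin{equation}\label{eq:spec}
U(x)=\int\frac{d\pi_x(s)}{s+\lambda},\qquad V(x)=\int\frac{s\,d\pi_x(s)}{(s+\lambda)^2};\qquad\text{define}\quad J(x)=\int\frac{\lambda s^2\,d\pi_x(s)}{(s+\lambda)^4}.
\end{equation}
The first lemma replaces the monotonicity that $V$ lacks.

\begin{Lemma}\label{lem:sens}
Let $\nu$ have full support, let $\xi$ be bounded and measurable, and put $\|\xi\|_x^2=V(x)^{-1}\int\xi^2u_x^2\,d\nu$. Along the path $e^{t\xi}\nu$, at $t=0$,
\[
|\partial_t\log V(x)|\le\sqrt{1-\frac{4J(x)}{V(x)}}\;\|\xi\|_x,\qquad|\partial_t\log U(x)|\le\frac{V(x)}{U(x)}\,\|\xi\|_x .
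\]
In particular, $|\log S_{e^\xi\nu}-\log S_\nu|\le\|\xi\|_\infty$.
\end{Lemma}

\begin{proof}
Let $\dot C=\int\xi(y)K_y\otimes K_y\,d\nu(y)$. Then $\partial_tu_x=-(C_\nu+\lambda)^{-1}\dot Cu_x$. Hence
\[
\partial_tU(x)=-\int\xi u_x^2\,d\nu,\qquad\partial_tV(x)=\partial_t\langle u_x,C_\nu u_x\rangle=\int\xi u_xz\,d\nu,
\]
where $z=u_x-2(C_\nu+\lambda)^{-1}C_\nu u_x$. Moreover,
\[
\int z^2d\nu=\int\frac{s(\lambda-s)^2}{(s+\lambda)^4}\,d\pi_x(s)=V(x)-4J(x).
\]
Both bounds follow from the Cauchy--Schwarz inequality. Integrating in $t$ gives the last claim.
\end{proof}

The second lemma lets us replace the sample by its average sampling density. It is a standard application of matrix martingale bounds, and is proved in the Appendix.

\begin{Lemma}\label{lem:conc}
Fix $n$, $\lambda$, $L\ge1$ and $\varepsilon\in(0,1]$, and let $B=\sup_xU_{\mu,\lambda}(x)$. Outside an event of probability at most $4n\exp(-n\varepsilon^2/(400L^3B))$, the conditions $g_1,\dots,g_n\le L$ and $\bq_n\ge1/L$ imply
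\[
|S_{\nu_n,\lambda}-S_{\bq_n,\lambda}|\le\varepsilon\,U_{\bq_n,\lambda}\quad\text{on }\cX,\qquad\text{for both }S=U\text{ and }S=V.
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\cQ_L$ be the set of measurable functions $q$ with $1/L\le q\le L$. The next lemma is the main step. It assumes no continuity of the design.

\begin{Lemma}\label{lem:local}
For every $L\ge1$ there is $\kappa>0$ with the following properties, where $\theta=1-\kappa$. For small $\lambda$ and all $q\in\cQ_L$, we have $V_q\ge\kappa U_q$. For each $\delta>0$, uniformly in $x\in\cX$ and $q,q'\in\cQ_L$, as $\lambda\to0$,
\begin{gather}
\int_{\cX\setminus B(x,\delta)}u_x^2\,q\,d\mu=o(\lambda^{-\beta}),\qquad\text{where }u_x=(C_q+\lambda)^{-1}K_x,\label{eq:loc}\\
\Big|\log\frac{S_q(x)}{S_{q'}(x)}\Big|\le\theta\sup_{B(x,\delta)}\Big|\log\frac q{q'}\Big|+o(1).\label{eq:contr}
\end{gather}
\end{Lemma}

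\begin{proof}
By \eqref{eq:U} and (i), $U_{q,t}\asymp t^{-\beta}$ for $t\le1$, with constants depending on $L$. Let $D>1$ and $\lambda\le1/D$. In the integral for $U$ in \eqref{eq:spec}, the range $s<\lambda/D$ contributes at most $(2/D)U_{q,\lambda/D}\le CD^{\beta-1}\lambda^{-\beta}$. The range $s>D\lambda$ contributes at most $2U_{q,D\lambda}\le CD^{-\beta}\lambda^{-\beta}$. Fix $D$ so large that the remaining range contributes at least $U/2$. On that range $\lambda s^2/(s+\lambda)^3\ge(1+D)^{-3}$. Hence $J\ge\kappa U$ with $\kappa=\frac12(1+D)^{-3}$. Since $J\le V$ and $J\le U-V$, we get $\kappa U\le V\le(1-\kappa)U$. Both factors in Lemma \ref{lem:sens} are therefore at most $\theta$.

To prove \eqref{eq:loc}, put $\psi=\psi_k-\psi_k(x)$, let $M$ be multiplication by $\psi$, and let $T=M-M^*=M_k-M_k^*$. Take the inner product of $(C_q+\lambda)u_x=K_x$ with $\psi^2u_x$, which vanishes at $x$. This gives
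\[
\int\psi^2u_x^2q\,d\mu=-\lambda\langle M^*u_x,Mu_x\rangle=\lambda\langle Tu_x,Mu_x\rangle-\lambda\|Mu_x\|^2\le\frac\lambda4\|Tu_x\|^2 .
\]
Since $(C_q+\lambda)^{-1}\preceq L(C_\mu+\lambda)^{-1}$,
\[
\lambda\|Tu_x\|^2\le L\,\big\|T\lambda(C_\mu+\lambda)^{-1}T^*\big\|\;U_q(x).
\]
The operator $C_\mu$ is injective because $\mu$ has full support. Thus $\lambda(C_\mu+\lambda)^{-1}\to0$ strongly. As $T$ is compact, the operator norm on the right tends to $0$. By compactness of $\cX$, $\sum_k(\psi_k(y)-\psi_k(x))^2$ is bounded away from zero on pairs at distance at least $\delta$. Summing over $k$ proves \eqref{eq:loc}.

Finally, let $\xi=\log(q'/q)$. The path $e^{t\xi}q$, $0\le t\le1$, stays in $\cQ_L$. Along it, \eqref{eq:loc} and $V\ge c\lambda^{-\beta}$ give $\|\xi\|_x\le\sup_{B(x,\delta)}|\xi|+o(1)$. Integrating Lemma \ref{lem:sens} proves \eqref{eq:contr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
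\emph{Step 1: continuous designs.} For every continuous $h>0$, uniformly on compact subsets of $\cX^\circ$,
\begin{equation}\label{eq:weyl}
\lambda^\beta U_h\to ah^{\beta-1},\qquad\lambda^\beta V_h\to(1-\beta)ah^{\beta-1}.
\end{equation}
For $h\equiv1$ the first limit is (ii). By \eqref{eq:spec}, $V$ is the derivative of the concave function $\lambda\mapsto\lambda U$. It therefore lies between difference quotients, which gives the second limit. Constant $h$ follows by scaling. For general $h$, compare $h$ with the constant $h(x)$ by \eqref{eq:contr}, and let $\delta\to0$. We also record that
\begin{equation}\label{eq:fix}
p\,a\,(q^*)^{\beta-1}=I^*q^* .
\end{equation}
By dominated convergence, $\lambda^\beta R_\lambda(q^*)\to I^*$.

\emph{Step 2: a lower bound for all designs.} We use the duality behind the equivalence theorems of optimal design \cite{kiefer}. Let $h>0$ be continuous and let $u_x$ belong to the design $h$. For any probability measure $\nu$, the choice $f=u_x$ in \eqref{eq:U} gives
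\[
U_\nu(x)\ge U_h(x)+V_h(x)-\int u_y(x)^2\,d\nu(y).
\]
Integrate this against $\chi p$, where $0\le\chi\le1$ is continuous with compact support in $\cX^\circ$. By \eqref{eq:loc}, $\int\chi p\,u_y^2\,d\mu=(\chi p/h)(y)\,V_h(y)+o(\lambda^{-\beta})$ uniformly in $y\in\cX$. Hence, uniformly in $\nu$,
\begin{equation}\label{eq:lower}
\lambda^\beta R_\lambda(\nu)\ge\int\chi\,p\,a\,h^{\beta-2}\big\{(2-\beta)h\,d\mu-(1-\beta)\,d\nu\big\}-o(1).
\end{equation}
Take $h=q^*$ and let $\int\chi q^*d\mu\to1$. By \eqref{eq:fix} and Step 1, $\lambda^\beta R^*_\lambda\to I^*$.

\emph{Step 3: the design has no holes.} Let $\mathcal C_\ell\subset\cQ_\ell$ be the convex set of probability densities with $\sup q\le\ell\inf q$. Take $q\in\mathcal C_\ell$ and put $b=\inf q\in[1/\ell,1]$. Monotonicity of $U$ gives
\[
S_q\le U_{b\mu}\le Cb^{\beta-1}\lambda^{-\beta}.
\]
Since $q$ is within a factor $\sqrt\ell$ of the constant $b\sqrt\ell$, Lemma \ref{lem:sens} gives
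\[
S_q\ge V_q\ge\ell^{-1/2}\,V_{b\sqrt\ell\mu}\ge c\,\ell^{-1/2}(b\sqrt\ell)^{\beta-1}\lambda^{-\beta}.
\]
These bounds hold for $\lambda\le\lambda_0(\ell)$. By scaling, $c$ and $C$ come from the design $\mu$ alone and do not depend on $\ell$. Therefore
\[
\frac{\sup pS_q}{\inf pS_q}\le C_0\,\ell^{1-\beta/2}.
\]
Fix $\ell$ so large that $p\in\mathcal C_\ell$ and $2C_0\ell^{1-\beta/2}\le\ell$.

Since $n\lambda_n^\beta/\log n\to\infty$, we can apply Lemma \ref{lem:conc} at each $n\ge n_0$ with $L=\ell$, a tolerance tending to $0$, and failure probability at most $n^{-3}$. Let $G$ be the event that all these conclusions and all instances of \eqref{eq:score} hold. Then $\mathbb P(G)\ge1-1/n_0$. We work on $G$ from now on.

If $g_1,\dots,g_n\in\mathcal C_\ell$ and $n=n_j$, then $\bq_n\in\mathcal C_\ell$. Using $V\ge\kappa U$, we get
\begin{equation}\label{eq:mf}
\widehat S_n=(1+o(1))\,S_{\bq_n,\lambda_n}\quad\text{uniformly on }\cX,
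\end{equation}
with a deterministic bound on the error. For large $n_0$ the next sampling density thus lies in $\mathcal C_\ell$. By induction, every $g_i$ lies in $\mathcal C_\ell$.

\emph{Step 4: convergence.} For compact $F\subset\cX^\circ$, put
\[
\osc_F(q)=\sup_F\log(q/q^*)-\inf_F\log(q/q^*).
\]
Let $F'\subset\cX^\circ$ be a closed $\delta$-neighborhood of $F$. Given $q\in\mathcal C_\ell$, choose $t>0$ with $|\log(q/(tq^*))|\le\frac12\osc_{F'}(q)$ on $F'$. These $t$ lie in a fixed compact subset of $(0,\infty)$. So $q$ and $tq^*$ lie in one fixed $\cQ_L$, and $\theta$ does not depend on $F$. By \eqref{eq:contr},
\[
|\log(S_q/S_{tq^*})|\le\tfrac\theta2\osc_{F'}(q)+o(1)\quad\text{on }F.
\]
By \eqref{eq:weyl}, \eqref{eq:fix} and scaling, $pS_{tq^*}/q^*$ is constant on $F$ up to a factor $1+o(1)$, uniformly in $t$. With \eqref{eq:mf}, this yields
\begin{equation}\label{eq:osc}
\osc_F(g_i)\le\theta\osc_{F'}(\bq_{n_j})+o(1),\qquad n_j<i\le n_{j+1}.
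\end{equation}

Let $\omega=\sup_F\limsup_n\osc_F(\bq_n)$, which is finite by Step 3. By \eqref{eq:osc}, $\limsup_i\osc_F(g_i)\le\theta\omega$ for every $F$. A common bound on $\osc_F$ is preserved under sums, and finitely many terms change $\bq_n$ by $O(1/n)$. Hence $\omega\le\theta\omega$, so $\omega=0$.

The densities $\bq_n$ are bounded and have mass one, and $\mu(\cX\setminus F)$ can be made arbitrarily small. Thus $\bq_n\to q^*$ uniformly on compact subsets of $\cX^\circ$. By \eqref{eq:contr}, \eqref{eq:weyl} and dominated convergence, $\lambda_n^\beta R_{\lambda_n}(\bq_n)\to I^*$. Lemma \ref{lem:conc} transfers this limit to $\nu_n$. The strong law for bounded martingale differences gives $\nu_n-\bq_n\to0$ weakly, almost surely. This proves (a).

\emph{Step 5: few rounds.} Let $n_j=2^jn_0$ and $\omega_j=\sup_F\limsup_{n_0\to\infty}\sup_G\osc_F(\bq_{n_j})$. The density $\bq_{n_{j+1}}$ is the mean of $\bq_{n_j}$ and $g_{n_j+1}$. Both lie in $\mathcal C_\ell$, so the infima over $F$ of their ratios to $q^*$ are comparable. Hence \eqref{eq:osc} gives $e^{\omega_{j+1}}\le(1-c)e^{\omega_j}+ce^{\theta\omega_j}$ for a fixed $c\in(0,1)$. Since $e^{\theta\omega}-1\le\theta(e^\omega-1)$, we obtain $e^{\omega_k}\le1+C\vartheta^k$ with $\vartheta=1-c(1-\theta)$. As in Step 4, $|\log(\bq_{n_k}/q^*)|\le\omega_k+o(1)$ on compact subsets of $\cX^\circ$. Therefore $\lambda_n^\beta R_{\lambda_n}(\nu_n)\le e^{\omega_k}I^*+o(1)$ at $n=n_k$. Enlarging $C$ proves (b).
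\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

For the Gaussian kernel the factor $\theta$ degenerates to $1$. We instead follow the \emph{square} of the cumulative sampling density. Its increments count local degrees of freedom, and these turn out not to depend on the design to first order.

We use two sets of classical facts. The orthonormal Legendre polynomial of degree $k$ has square at most $\min\{2k+1,C(1-t^2)^{-1/2}\}$ \cite[Ch.~7]{szego}. Hence every polynomial $P$ of total degree at most $k\ge1$ satisfies
\begin{equation}\label{eq:leg}
P(x)^2\le C\min\{k^{2d},\,k^d\rho(x)\}\int P^2d\mu .
\end{equation}
Next, let $T_k(x,y)$ be the reproducing kernel of these polynomials in $L^2(\rho)$. Then
\begin{equation}\label{eq:cheb}
ck^d\le T_k(x,x)\le Ck^d,\qquad T_k(x,x)\sim\frac{k^d}{d!},\qquad\int|x-y|^2\,T_k(x,y)^2\rho(y)\,d\mu(y)\le Ck^{d-1}.
\end{equation}
The middle relation is locally uniform in the open cube, and the others hold for all $x$. To see this, use the orthonormal basis of products of $1$ and $\sqrt2\cos(j\arccos x_i)$, which is uniformly bounded. The lower bound follows from $\cos^2t+\cos^22t\ge c$, using the indices with all entries at most $k/d$. The middle relation follows from $2\cos^2t=1+\cos2t$ by summing geometric series. For the last, the three-term recurrence makes $(x_i-y_i)T_k(x,y)$ telescope to $O(k^{d-1})$ orthonormal functions of $y$ with bounded coefficients.

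\begin{proof}[Proof of Theorem \ref{thm:gauss}]
\emph{Step 1: reduction to polynomials.} Let $w(x)=\exp(-|x|^2/(2\tau^2))$. The functions $w(x)x^\alpha/(\tau^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\cH$. Let $\cP_k$ be the span of those with $|\alpha|\le k$, and $\Pi_k$ the orthogonal projection onto it. Put $m=\log(1/\lambda)/\log\log(1/\lambda)$, $N=N_\lambda$, and $m_\pm=\lfloor(1\pm\eta)m\rfloor$ for a fixed $\eta\in(0,1)$. Then $\log(m_\pm!)\sim(1\pm\eta)\log(1/\lambda)$. So for small $\lambda$,
\begin{equation}\label{eq:trunc}
\sup_x\|(I-\Pi_{m_+})K_x\|^2\le\lambda^{1+\eta/2},\qquad\lambda\|f\|^2\le\lambda^{\eta/2}\int f^2d\mu\quad(f\in\cP_{m_-}).
\end{equation}
Indeed, the first quantity is at most $\sum_{k>m_+}(d/\tau^2)^k/k!$. For the second, the Legendre expansion bounds the coefficients of a polynomial of degree $k$ by $C^k$ times its $L^2(\mu)$ norm. Thus $\|f\|^2\le C^m\,m_-!\int f^2d\mu$.

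For a probability density $q$, let $\Lambda_k^q(x)=\sup_{f\in\cP_k}f(x)^2/\int f^2q\,d\mu$. This is the sum of squares of any $L^2(q)$-orthonormal basis of $\cP_k$. Hence $\int\Lambda^q_kq\,d\mu=\dim\cP_k$, and $f=w$ shows that $\Lambda_k^q\ge c$. For fixed $b>0$, uniformly over $q\ge b$,
\begin{equation}\label{eq:sand}
(1-o(1))\Lambda^q_{m_-}\le V_q\le U_q\le(1+o(1))\Lambda^q_{m_+}\le Cb^{-1}m^{2d}.
\end{equation}
For the bound on $U_q$, note that \eqref{eq:trunc} gives $\|f-\Pi_{m_+}f\|_\infty^2\le\lambda^{\eta/2}\cE_q(f)$ for all $f\in\cH$, and use \eqref{eq:U}. The last inequality follows from \eqref{eq:leg}. For the bound on $V_q$, take $f\in\cP_{m_-}$ and use \eqref{eq:trunc} again:
\[
|f(x)|=\Big|\int u_xfq\,d\mu+\lambda\langle u_x,f\rangle\Big|\le\Big(\sqrt{V_q(x)}+\sqrt{U_q(x)\lambda^{\eta/2}/b}\Big)\|f\|_{L^2(q)} .
\]
Since $\dim\cP_{m_\pm}\sim(1\pm\eta)^dN$ and $\eta$ is arbitrary, \eqref{eq:sand} implies
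\begin{equation}\label{eq:L1}
\int\big|S_q-\Lambda^q_{\lfloor m\rfloor}\big|\,(q+p)\,d\mu=o(N).
\end{equation}
These statements remain true, with the same $m$, if $\log(1/\lambda)$ is changed by a factor $1+o(1)$.

\emph{Step 2: a lower bound for all designs.} Let $0\le\chi\le1$ be continuous with compact support in the open cube. For $x$ in this support, insert
\[
f_x(y)=\frac{\rho(x)}{q^*(x)}\,\frac{w(y)}{w(x)}\,T_{m_-}(x,y)
\]
into the first supremum in \eqref{eq:U}. By \eqref{eq:trunc}, $\lambda\|f_x\|^2=o(1)$. Put $N_-=(1-\eta)^dN$. Since $p\rho=I^*(q^*)^2$, \eqref{eq:cheb} gives
\begin{align*}
\int\chi(x)p(x)f_x(x)\,d\mu(x)&=I^*N_-\int\chi q^*d\mu+o(N),\\
\int\chi(x)p(x)f_x(y)^2\,d\mu(x)&=I^*\chi(y)T_{m_-}(y,y)+o(N)\le I^*N_-+o(N),
\end{align*}
uniformly in $y\in\cX$. Hence $R_\lambda(\nu)\ge I^*N_-(2\int\chi q^*d\mu-1)-o(N)$, uniformly over probability measures $\nu$. It follows that $R^*_\lambda\ge(I^*-o(1))N$.

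\emph{Step 3: local degrees of freedom.} For continuous $\varphi$, uniformly over probability densities with $b\le q\le b^{-1}\sqrt\rho$,
\begin{equation}\label{eq:dof}
N^{-1}\int\varphi\,S_q\,q\,d\mu\to\int\varphi\rho\,d\mu .
\end{equation}
For a fixed weight on an interval, such limits are classical \cite{mnt}. To obtain uniformity we use Landau's eigenvalue counting argument \cite{landau}. By \eqref{eq:L1} we may replace $S_q$ by $\Lambda=\Lambda^q_{\lfloor m\rfloor}$. The total mass of $N^{-1}\Lambda q$ tends to $1$. So it suffices to show that $\int_F\Lambda q\,d\mu\ge(\rho(F)-o(1))N$ for each closed box $F$ in the open cube.

Compress multiplication by $1_F$ to the polynomials of degree at most $m$ in $L^2(\rho)$. By \eqref{eq:cheb}, this operator and its square both have trace $(\rho(F)+o(1))N$. Its eigenvalues lie in $[0,1]$. Thus, for each $\varepsilon\in(0,1/2)$, at least $(\rho(F)-o(1))N$ of them exceed $1-\varepsilon$. Let $P$ be in the span of the corresponding eigenvectors. Since $q\le C\rho$ everywhere and $q\ge c_F\rho$ on $F$,
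\[
\int_{\cX\setminus F}(wP)^2q\,d\mu\le C_F\,\varepsilon\int(wP)^2q\,d\mu .
\]
Sum over an $L^2(q)$-orthonormal basis of these functions $wP$. This gives $\int_F\Lambda q\,d\mu\ge(1-C_F\varepsilon)(\rho(F)-o(1))N$, which proves \eqref{eq:dof}.

\emph{Step 4: the design has no holes.} Let $L_n=(\log n)^{2d}$. We work on the event that \eqref{eq:score} always holds and that the conclusion of Lemma \ref{lem:conc} holds at each $n\ge n_0$, with $L=L_n$ and $\varepsilon=n^{-1/4}$. By \eqref{eq:sand}, it has probability at least $1-1/n_0$ for large $n_0$. We prove by induction that, for a small constant $b$ and all $n\ge n_0$,
\begin{equation}\label{eq:ind}
g_1,\dots,g_n\le L_n,\qquad b\le\bq_n\le b^{-1}\sqrt\rho .
\end{equation}
This holds at $n=n_0$. In the rest of this step, $c$ and $C$ do not depend on $b$, provided that $n_0$ is large in terms of $b$.

Assume \eqref{eq:ind} up to time $n$. For $n_j\le i<n_{j+1}$, define
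\[
S_i=S_{\bq_i,\lambda_{n_j}},\quad Z_i=\int pS_i\,d\mu,\quad N_i=N_{\lambda_i},\quad W_i=i\bq_i,\quad t_i=n_0^2+\sum_{k=n_0}^{i-1}\frac{2kN_k}{Z_k}.
\]
For $i\le n$, the bound on the batch size gives $\|\log(\bq_i/\bq_{n_j})\|_\infty=o(1)$. Also $c\le V_{\bq_i}\le U_{\bq_i}\le Cb^{-1}L_i$. Lemmas \ref{lem:sens} and \ref{lem:conc} then give
\begin{equation}\label{eq:g}
g_{i+1}=(1+o(1))\,pS_i/Z_i\quad\text{uniformly on }\cX .
\end{equation}

Write $m_i$ for the value of $m$ at $\lambda_i$. We have $S_i(x)=\|QK_x\|^2$ for an operator $Q$ with $\|Q\|^2\le1/\lambda_{n_j}$. By \eqref{eq:trunc} with $\eta=1/2$, and because $S_i\ge c$, this equals $(1+o(1))\|Q\Pi_{m_+}K_x\|^2$. The last expression is $w^2$ times a sum of squares of polynomials. Since $p$ and $w$ are bounded above and below, $g_{i+1}$ and $W_i$ are each within a factor $C$ of a sum of squares of polynomials of degree at most $Cm_i$.

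Applying \eqref{eq:leg} to each square gives $g_{i+1}\le Cm_i^{2d}\le L_i$. Applying it to each square multiplied by $(f/w)^2$ gives $W_if^2\le CN_i\rho\int W_if^2d\mu$ for $f\in\cP_{m_+}$. By \eqref{eq:sand}, this means that
\[
\bq_iS_i\le CN_i\rho .
\]
Since $g_{i+1}\le L_i=o(W_i)$, \eqref{eq:g} yields the key identity
\begin{equation}\label{eq:square}
W_{i+1}^2-W_i^2=(1+o(1))\,(t_{i+1}-t_i)\,\frac{p\,\bq_iS_i}{N_i}.
\end{equation}
Summing gives $W_i^2\le C\rho\,t_i$ for $i\le n+1$. In particular $\bq_i\le C\rho\sqrt{t_i}/i$. So \eqref{eq:sand} and the lower bound in \eqref{eq:cheb} give $S_i\ge cN_i\,i/\sqrt{t_i}$ for $i\le n$. By \eqref{eq:g},
\[
g_{i+1}\ge c\,\frac{t_{i+1}-t_i}{\sqrt{t_i}}\ge c\big(\sqrt{t_{i+1}}-\sqrt{t_i}\big).
\]
Summing again, we obtain $c\sqrt{t_{n+1}}\le W_{n+1}\le C\sqrt{\rho\,t_{n+1}}$. Integration shows that $\sqrt{t_{n+1}}\asymp n+1$. Hence $c\le\bq_{n+1}\le C\sqrt\rho$. Choosing $b\le\min\{c,1/C\}$ closes the induction.

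\emph{Step 5: the constant.} By Step 2 and \eqref{eq:L1}, $Z_i\ge(I^*-o(1))N_i$. Hence $\limsup t_n/n^2\le1/I^*$. For the reverse bound, take the continuous function $\varphi=\sqrt{p/\rho}+\eta$ with $\eta>0$. Multiply \eqref{eq:square} by $\varphi/p$, integrate, and sum over $i$. By the Cauchy--Schwarz inequality and \eqref{eq:dof},
\begin{equation}\label{eq:cs}
1\le\int\frac\varphi p\,\bq_n^2\,d\mu\int\frac p\varphi\,d\mu=(1+o(1))\,\frac{t_n}{n^2}\int\varphi\rho\,d\mu\int\frac p\varphi\,d\mu .
\end{equation}
As $\eta\to0$, the product of the last two integrals tends to $I^*$. Therefore $t_n\sim n^2/I^*$. The middle expression in \eqref{eq:cs} is one plus the $\chi^2$ divergence of $\bq_n$ from the density proportional to $p/\varphi$. Letting $n\to\infty$ and then $\eta\to0$ shows that $\bq_n\to q^*$ in $L^1(\mu)$. As before, $\nu_n\to q^*$ weakly.

Finally, fix $\eta\in(0,1)$. Since $t_n\sim n^2/I^*$, the definition of $t_n$ shows that some $i\in[(1-\eta)n,n]$ has $Z_i\le(I^*+o(1))N_i$. For this $i$ we have $\bq_n\ge(1-\eta)\bq_i$ and $N_i\sim N_n$. By \eqref{eq:U} and \eqref{eq:L1},
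\[
(1-\eta)R_{\lambda_n}(\bq_n)\le R_{\lambda_n}(\bq_i)=Z_i+o(N_n)\le(I^*+o(1))N_n .
\]
Let $\eta\to0$ and pass to $\nu_n$ by Lemma \ref{lem:conc}. Together with Step 2, this completes the proof.
\end{proof}

\subsection{Examples}

\textbf{Example 1} (periodic splines). On the circle, let $K(x,y)=\sum_{k\in\mathbb Z}\mu_ke^{2\pi ik(x-y)}$, with $\mu_0=1$, $\mu_k=|2\pi k|^{-2\alpha}$ and $\alpha>1/2$. The cubic spline has $\alpha=2$. Here $U_{\mu,\lambda}=\sum_k\mu_k/(\mu_k+\lambda)$, so (i) and (ii) hold with $\beta=1/(2\alpha)$ and constant $a$. Multiplication by $e^{\pm2\pi ix}$ is a weighted shift whose weights tend to $1$. This gives (iii) with $\cos2\pi x$ and $\sin2\pi x$.

\textbf{Example 2} (Mat\'ern kernels). Let $\cX^\circ\subset\mathbb R^d$ be a bounded Lipschitz domain, rescaled to have volume one. Let $\cX$ be its closure and $\mu$ Lebesgue measure. The space $\cH$ consists of restrictions of functions in $H^\alpha(\mathbb R^d)$, normed with the Fourier weight $\Phi(\zeta)=c_1(c_2+|\zeta|^2)^\alpha$, where $\alpha>d/2$. We check Assumption \ref{as} with $\beta=d/(2\alpha)$ and constant $a$.

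Let $G_\lambda$ be the inverse Fourier transform of $(1+\lambda\Phi)^{-1}$. Its translates reproduce the norm $\int_{\mathbb R^d}f^2+\lambda\|f\|^2$, and $G_\lambda(0)\sim a\lambda^{-\beta}$. By \eqref{eq:U}, $U_{\mu,\lambda}\ge G_\lambda(0)$. Stein's extension operator \cite{stein} is bounded on $L^2$ and, by interpolation, on $H^\alpha$. Hence $U_{\mu,\lambda}\le CG_\lambda(0)$, which proves (i).

Derivatives of $(1+\lambda\Phi)^{-1}$ of order $k\ge1$ are $O(\lambda(1+|\zeta|)^{2\alpha-k})$. Taking $k$ large, Plancherel's theorem shows that $G_\lambda$ has $L^2$ norm $O(\lambda)$ outside any fixed ball about $0$. Apply the reproducing formula to the minimal extension of $f\in\cH$, and split the integral between $\cX$ and its complement. This gives $|f(x)|\le(G_\lambda(0)^{1/2}+C\lambda^{1/2})\cE_\mu(f)^{1/2}$ on compact subsets of $\cX^\circ$, which proves (ii).

For (iii), take $\psi_k\in C_c^\infty(\mathbb R^d)$ equal to $x_k$ on $\cX$. On $H^\alpha(\mathbb R^d)$, the operator $M_k-M_k^*$ is unitarily equivalent to an integral operator on $L^2$ whose kernel is a multiple of
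\[
\widehat\psi_k(\zeta-\zeta')\Big(\sqrt{\Phi(\zeta)/\Phi(\zeta')}-\sqrt{\Phi(\zeta')/\Phi(\zeta)}\Big)=O\big((1+|\zeta|)^{-1}(1+|\zeta-\zeta'|)^{-d-1}\big).
\]
The part with $|\zeta|\le D$ is Hilbert--Schmidt, and the rest has norm $O(1/D)$ by Schur's test. So the operator is compact. Multiplication on $\cH$ is the compression of $M_k$ to the minimal extensions, and (iii) follows.

In Examples 1 and 2, with $\lambda\propto1/n$, the limiting values of $\lambda^\beta R_\lambda(\nu_n)/a$ compare as follows:
\[
\underbrace{\Big(\int p^{1/(2-\beta)}d\mu\Big)^{2-\beta}}_{\text{Algorithm 1 and the optimum}}\ \le\ \underbrace{\int p^\beta d\mu}_{\text{passive sampling}}\ \le\ \underbrace{1}_{\text{lower bound for the largest variance rule}}.
\]
The passive value follows from \eqref{eq:weyl} and Lemma \ref{lem:conc}. By H\"older's inequality, both comparisons are strict unless $p$ is uniform. If $p$ puts mass $1-\varepsilon$ on a shrinking set and spreads the rest uniformly, the three values tend to $\varepsilon$, $\varepsilon^\beta$ and $1$. Both ratios are therefore unbounded.

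\textbf{Example 3} (Gaussian kernel). By \eqref{eq:L1} and Lemma \ref{lem:conc}, passive sampling has $R_\lambda(\nu_n)\sim N_\lambda$. Algorithm 1 multiplies this by $I^*$, the squared Hellinger affinity between $p$ and the arcsine law. There is a gain even for uniform $p$, where $I^*\approx0.914^d$.

\section{Concluding Remarks}

We have shown that sampling in proportion to the variance is asymptotically optimal, for both the frequentist and the posterior variance, and that the sketch of \cite{lhc} preserves this. Some hypothesis on the kernel is needed. For $K(x,y)=xy$ on $[1,2]$, the rule samples from a density proportional to $x^2p(x)$, while the optimal design is the point mass at $2$.

Several questions remain open. Our results are asymptotic, and we give no explicit size for the initial sample. We assume an unlimited pool and a kernel whose parameters are fixed in advance. Optimality refers to the risk $R_\lambda$, and not to each individual regression function. For the Gaussian kernel we treat only cubes and small batches. It would be interesting to know whether a bounded number of rounds suffices there too.

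\section*{APPENDIX}

\subsection*{A. Proof of Lemma \ref{lem:conc}}

We follow \cite{tropp,minsker}. Let $v_i=(C_\mu+\lambda)^{-1/2}K_{X_i}$, so that $\|v_i\|^2\le B$. Write $\mathbb E_i$ for expectation given everything before $X_i$ is drawn. Put
\[
Y_i=1\{\sup g_i\le L\}\,\big(v_i\otimes v_i-\mathbb E_i\,v_i\otimes v_i\big),\qquad Y=\sum_{i\le n}Y_i .
\]
Then $\|Y_i\|\le B$ and $\mathbb E_iY_i^2\preceq\Gamma:=LB\,C_\mu(C_\mu+\lambda)^{-1}$. Also $\|\Gamma\|\le LB$ and $\tr\Gamma\le LB^2$.

These bounds survive compression to a finite dimensional subspace, so we may argue in finite dimension and pass to the limit. For $|t|\le1/B$ we have $\log\mathbb E_ie^{tY_i}\preceq t^2\Gamma$. Lieb's theorem gives $\mathbb E\tr e^{H+Z}\le\tr e^{H+\log\mathbb Ee^Z}$ for fixed $H$ and random $Z$, both self-adjoint \cite{tropp}. Applying it successively yields $\mathbb E\tr e^{\pm tY}\le\tr e^{nt^2\Gamma}$. Therefore
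\[
\mathbb E\tr(\cosh tY-I)\le nt^2(\tr\Gamma)\,e^{nt^2LB}.
\]
Put $\eta=\varepsilon/(10L)$ and $t=\eta/(2LB)$. Since $\cosh s-1\ge e^s/4$ for $s\ge2$, Markov's inequality gives
\[
\mathbb P(\|Y\|>n\eta)\le4n\,e^{-n\eta^2/(4LB)}.
\]
When $tn\eta<2$ this bound is trivial.

Suppose that $\|Y\|\le n\eta$ and that the conditions of the lemma hold. Let $\Sigma=(C_{\bq_n}+\lambda)^{-1}\preceq L(C_\mu+\lambda)^{-1}$. Then $\|\Sigma^{1/2}(C_{\nu_n}-C_{\bq_n})\Sigma^{1/2}\|\le\varepsilon/10$. Hence $(C_{\nu_n}+\lambda)^{-1}=\Sigma^{1/2}(I+E)\Sigma^{1/2}$ with $\|E\|\le\varepsilon/9$. On passing from $\bq_n$ to $\nu_n$, $U$ changes by at most $\|E\|U$, and $\sqrt\lambda\,u_x$ changes by at most $\|E\|\sqrt U$ in norm. By \eqref{eq:V}, $V$ changes by at most $4\|E\|U\le\varepsilon U$. \qed

\subsection*{B. Proof of Proposition \ref{prop:sketch}}

The argument is that of Nystr\"om preconditioning \cite{ftu}. If $r\ge n$, then $\widetilde\bK=\bK$ almost surely. Otherwise let $\widehat\mu_1\ge\widehat\mu_2\ge\cdots$ be the eigenvalues of $\bK$. Apply the Gaussian range finder bound \cite[Corollary 10.9]{hmt} to $\bK^{1/2}$, with target rank $k=\lfloor r/2\rfloor$. It states that, with probability at least $1-6e^{-r/2}$,
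\[
\|\bK-\widetilde\bK\|\le C\Big(\widehat\mu_{k+1}+\frac1k\sum_{j>k}\widehat\mu_j\Big)\le\frac Cr\sum_{j>r/4}\widehat\mu_j .
\]
The last sum is at most $\sup_x\|(I-\Pi)K_x\|^2$ for any orthogonal projection $\Pi$ on $\cH$ of rank at most $r/4$.

Under Assumption \ref{as}, let $\Pi$ project onto the eigenspaces of $C_\mu$ with eigenvalues above $t$. Its rank is at most $2\int U_{\mu,t}\,d\mu\le Ct^{-\beta}$. Also $\|(I-\Pi)K_x\|^2\le2tU_{\mu,t}(x)\le Ct^{1-\beta}$. Taking $t=Cr^{-1/\beta}$ gives $\|\bK-\widetilde\bK\|\le Cr^{-1/\beta}$. For the Gaussian kernel, take $\Pi=\Pi_{m_+}$ and use \eqref{eq:trunc}. In both cases $\|\bK-\widetilde\bK\|\le\delta\lambda$, with $\delta\to0$ independently of the inputs.

Let $v=n^{-1}(\bK+\lambda I)^{-1}k(x)$, and define $\widetilde v$ in the same way from $\widetilde\bK$. Then
\[
\Delta:=\widetilde v-v=(\widetilde\bK+\lambda I)^{-1}(\bK-\widetilde\bK)v,
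\]
so $|\Delta|\le\delta|v|$. Since $V_1=\sigma^2|v|^2$ and $V_2=\sigma^2|\widetilde v|^2$, this proves \eqref{eq:score}.

Under the prior, the labels have covariance $(\sigma^2/\lambda)(\bK+\lambda I)$, and $\bK+\lambda I\preceq(1+\delta)(\widetilde\bK+\lambda I)$. The excess risk of $\widetilde y(x)$ over the posterior mean is therefore
\[
(\sigma^2/\lambda)\,\Delta^\top(\bK+\lambda I)\Delta\le(1+\delta)\delta^2V_1(x)\le(1+\delta)\delta^2\sigma^2U_{\nu_n,\lambda}(x)/n .
\]
Integrating against $p$ finishes the proof. \qed

\subsection*{C. Proof of Proposition \ref{prop:greedy}}

As in \cite{wynn}, we follow a log-determinant. Let $h_0$ be the probability density proportional to $a^{1/(1-\beta)}$, so that $ah_0^{\beta-1}=A$. Applying \eqref{eq:lower} with both $p$ and $h$ replaced by $h_0$ gives $\max U_{\nu,\lambda}\ge(A-o(1))\lambda^{-\beta}$, uniformly in $\nu$.

Let $D_\lambda(\nu)=\log\det(I+C_\nu/\lambda)$. Since $n\lambda_n$ is constant, step $n$ increases $D_{\lambda_n}(\nu_n)$ by $\log(1+n^{-1}\max U_{\nu_n,\lambda_n})$. Summing gives
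\[
\liminf_n\ \beta\lambda_n^\beta D_{\lambda_n}(\nu_n)\ge A .
\]
For continuous $h>0$, concavity of $D_\lambda$ and \eqref{eq:weyl} give
\[
D_\lambda(\nu)\le D_\lambda(h)+\int U_{h,\lambda}\,(d\nu-h\,d\mu),\qquad D_\lambda(h)=\int_\lambda^\infty\!\!\int U_{h,t}\,h\,d\mu\,\frac{dt}t\sim\frac{\lambda^{-\beta}}\beta\int ah^\beta d\mu .
\]
To handle the boundary, apply these relations to a continuous $h'$ with $h\le h'\le M$. Choose it equal to the constant $M$ near $\cX\setminus\cX^\circ$, and equal to $h$ outside a set of arbitrarily small measure. For large $M$, (i), \eqref{eq:contr} and \eqref{eq:weyl} give $\lambda^\beta U_{h'}\le ah^{\beta-1}+o(1)$ on all of $\cX$. Hence every weak limit point $\nu$ of $(\nu_n)$ satisfies
\[
A\le(1-\beta)\int ah^\beta d\mu+\beta\int ah^{\beta-1}d\nu .
\]
Take $h=h_0e^{t\xi}$ with $\xi$ continuous. Equality holds at $t=0$, so the derivative there vanishes. This says that $\int\xi\,d\nu=\int\xi h_0\,d\mu$. Thus $\nu_n\to h_0$ weakly. Now \eqref{eq:lower} with $h=h_0$ gives $\liminf\lambda_n^\beta R_{\lambda_n}(\nu_n)\ge A\int\chi p\,d\mu$. Letting $\int\chi p\,d\mu\to1$ completes the proof. \qed

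\end{document}
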